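# AN EXACT SMALL-PARAMETER THRESHOLD FOR A SYSTEM OF QUASI VARIATIONAL INEQUALITIES WITH A MOVING SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Noor–Huang system of two quasi variational inequalities with a moving set $m(x)+C$. Its two operators are relaxed cocoercive and Lipschitzian, with constants that make them strongly monotone. We ask how large the Lipschitz constant of $m$ may be if the system is to be uniquely solvable for all such data. For every closed convex set $C\ne\mathbb R^d$ with interior points, $d\geqslant2$, we find the limit of this threshold as the two parameters of the system tend to zero. It is zero unless $C$ is a polyhedron, and for a polyhedron it is given explicitly by the angles between pairs of faces. Below the limit, and for small parameters, a projection method converges linearly. The results for polyhedra hold in Hilbert spaces.

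*Mathematics subject classification (2020):* 49J40, 47J20, 52B11, 65K15.

*Key words and phrases:* system of quasi variational inequalities, moving set, polyhedron, Friedrichs angle, projection method.

## 1. Introduction

In a quasi variational inequality the constraint set depends on the unknown. The basic example is a moving set $m(x)+C$, where $C$ is closed and convex and $m$ is $\nu$-Lipschitzian. Let $k$ be the ratio of the strong monotonicity constant of the operator to its Lipschitz constant $\mu$. Nesterov and Scrimali [7] proved that a single inequality is uniquely solvable if $\nu<k$, whatever the shape of $C$. See Wachsmuth [10] for the Hilbert space theory and [6, 13] for recent algorithms.

Noor and Huang [8], extending [5], introduced a system of two such inequalities with two different operators. It contains parameters $\rho,\eta>0$, which act as step sizes in their algorithm but also affect the solution. Their convergence conditions require $\nu<\mu\min\{\rho,\eta\}$, so a nonconstant $m$ is excluded once a parameter is small. This suggests a question: *for which sets $C$, and which $\nu$, does the system remain uniquely solvable as $\rho,\eta\to0$?*

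We answer it for all closed convex sets $C\neq\mathbb R^d$ with interior points, $d\geqslant2$. If $C$ is not a polyhedron, no $\nu>0$ works for all data. If $C$ is a polyhedron, Theorem 3.1 gives the exact threshold. For example, it is $k$ for a half-space and $k/\sqrt2$ for an orthant of dimension at least three. The general counterexamples depend on $\rho$ and $\eta$, but for the disc we give fixed data that fail for every small $\rho=\eta$. The dependence on shape needs two different operators (Remark 3.1). We also show that, for a polyhedron and small enough $\nu$, the algorithm of [8] converges with no lower bound on $\rho,\eta$.

Related work concerns the Lipschitz dependence of projections on a moving polyhedron, due to Yen [14] (see also [1]), and the characterization of polyhedra by their parallel sections, due to Walkup and Wets [11]. In the usual contraction argument, such Lipschitz estimates give constants that blow up as $\rho,\eta\to0$. Our main estimate stays bounded and is asymptotically exact. We know of no earlier threshold for this system that stays positive in the limit. The norm in Section 4 adapts an idea of Dupuis and Ishii [4].

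## 2. Basic Results

Let $H$ be a real Hilbert space with $\dim H\geqslant2$. Let $C\subset H$ be nonempty, closed and convex, with projection $P_C$ and normal cones $N_C(z)$. We call $C$ *solid* if it has interior points and $C\ne H$.

Given $T_1,T_2,m:H\to H$ and $\rho,\eta>0$, we seek $x\in m(y)+C$ and $y\in m(x)+C$ such that

$$\langle\rho T_1y+x-y,\ v-x\rangle\geqslant0,\quad\forall v\in m(y)+C,\tag{1}$$

$$\langle\eta T_2x+y-x,\ v-y\rangle\geqslant0,\quad\forall v\in m(x)+C.\tag{2}$$

Equivalent forms are

$$x=P_{m(y)+C}[y-\rho T_1y],\qquad y=P_{m(x)+C}[x-\eta T_2x],\tag{3}$$

$$y-\rho T_1y-x\in N_C(x-m(y)),\qquad x-\eta T_2x-y\in N_C(y-m(x)).\tag{4}$$

Form (3) is the system SQVID analyzed in [8], for the sets of [8, Remark 2.1]. The operators there have a second argument. The Lipschitz condition in the first variable, as it is used there, makes them independent of that argument (compare [2]), so we omit it.

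DEFINITION 2.1. Fix $\gamma\geqslant0$ and $r,\mu>0$ such that $k=(r-\gamma\mu^2)/\mu\in(0,1]$. Let $\mathcal T$ be the class of $\mu$-Lipschitzian maps $T:H\to H$ that are relaxed $(\gamma,r)$-cocoercive, that is,

$$\langle Tx-Ty,x-y\rangle\geqslant-\gamma\|Tx-Ty\|^2+r\|x-y\|^2,\quad\forall x,y\in H.$$

Every $T\in\mathcal T$ is $k\mu$-strongly monotone. Hence $I-\rho T$ is Lipschitzian with constant $q(\rho)=\sqrt{1-2k\mu\rho+\mu^2\rho^2}$, which is less than $1$ for $0<\rho<2k/\mu$.

DEFINITION 2.2. For $\rho,\eta\in(0,2k/\mu)$, let $\nu(C;\rho,\eta)$ be the supremum of those $\nu\geqslant0$ for which (1)–(2) has exactly one solution for all $T_1,T_2\in\mathcal T$ and all $\nu$-Lipschitzian $m$.

DEFINITION 2.3. Let $L_1,L_2$ be closed subspaces and $M=L_1\cap L_2$. Their *Friedrichs angle* $\theta\in[0,\pi/2]$ is defined by

$$\cos\theta=\sup\{\langle u_1,u_2\rangle:\ u_i\in L_i\cap M^\perp,\ \|u_i\|\leqslant1\}$$

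(see [3]). We put

$$\sigma(L_1,L_2)=\sin\frac\theta2,\qquad\omega(L_1,L_2)=\begin{cases}k,&M\neq\{0\},\\1,&M=\{0\}.\end{cases}$$

The pair is *nested* if one subspace contains the other.

Always $\sigma\leqslant1/\sqrt2$, with equality for nested pairs. If $\dim M^\perp<\infty$, then $\sigma>0$.

Consider a nonempty polyhedron

$$C=\{z:\langle n_i,z\rangle\leqslant c_i,\ i\in\mathcal I\},\qquad\|n_i\|=1,\quad\mathcal I\ \text{finite and nonempty}.\tag{5}$$

For $z\in C$, let $\mathcal I(z)$ be the set of active indices and $L(z)=\{n_i:i\in\mathcal I(z)\}^\perp$. The cone $N_C(z)$ is generated by the active normals. The finite family $\mathcal L(C)=\{L(z):z\in C\}$ consists of the direction spaces of the faces. If $C$ is solid, we take (5) irredundant. Then for each $i$ there is a point with $\mathcal I(z)=\{i\}$, so $n_i^\perp\in\mathcal L(C)$.

DEFINITION 2.4. For a solid polyhedron $C$, put

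$$\nu^*(C)=\min\Big(\{k\}\cup\big\{\omega(L_1,L_2)\,\sigma(L_1,L_2):\ L_1,L_2\in\mathcal L(C)\text{ not nested}\big\}\Big)>0.$$

If $\dim H<\infty$ and the solid set $C$ is not a polyhedron, put $\nu^*(C)=0$.

In the next two lemmas $L_1,L_2$ are closed subspaces with $\sigma>0$. We write $P_i=P_{L_i}$, $Q_i=I-P_i$, and

$$H=M\oplus G\oplus N,\qquad N=(L_1+L_2)^\perp,\quad G=(M\oplus N)^\perp.$$

All three summands are invariant under $P_1$ and $P_2$. Subscripts $M,G,N$ denote components. The first lemma is standard.

LEMMA 2.1. *For $g\in G$,*

$$\|P_1g\|^2+\|P_2g\|^2\geqslant2\sigma^2\|g\|^2,\qquad\|Q_1g\|^2+\|Q_2g\|^2\geqslant2\sigma^2\|g\|^2.$$

*Proof.* For $u_i\in L_i\cap M^\perp$, the number $\|u_1+u_2\|^2$ lies between $(1\mp\cos\theta)(\|u_1\|^2+\|u_2\|^2)$. So $(u_1,u_2)\mapsto u_1+u_2$ is an isomorphism onto $G$. Its adjoint $g\mapsto(P_1g,P_2g)$ obeys the same two bounds. Since $1-\cos\theta=2\sigma^2$, both claims follow. □

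The next lemma is our main estimate. It concerns the linearization of (4) on a pair of faces.

LEMMA 2.2. *Let $x,y,a,b\in H$ satisfy*

$$P_1(y-\rho a-x)=0,\qquad P_2(x-\eta b-y)=0,\tag{6}$$

$$\|a\|\leqslant\mu\|y\|,\quad\langle a,y\rangle\geqslant k\mu\|y\|^2,\qquad\|b\|\leqslant\mu\|x\|,\quad\langle b,x\rangle\geqslant k\mu\|x\|^2.\tag{7}$$

*Put $R=\max\{\|x\|,\|y\|\}$, $D=\max\{\|Q_1x\|,\|Q_2y\|\}$ and $\delta=\mu(\rho+\eta)/(\sqrt2\,\sigma)$. Then*

(a) $D\geqslant(\omega\sigma-3\delta)R$;

(b) $D\geqslant(k-3\delta)R$ *if* $\dim M^\perp\leqslant1$.

*Proof.* We may assume $3\delta<\omega$, since otherwise both claims are trivial. Put $\omega'=\omega-\delta$, and note that $\mu(\rho+\eta)\leqslant\delta$.

Projecting (6) onto $M$ gives $\rho a_M=y_M-x_M=-\eta b_M$. Hence

$$\rho\langle a_M,y_M\rangle+\eta\langle b_M,x_M\rangle=\|y_M-x_M\|^2=\tfrac12\rho^2\|a_M\|^2+\tfrac12\eta^2\|b_M\|^2.$$

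The lemma is symmetric under the exchange of $(x,a,\rho,L_1)$ with $(y,b,\eta,L_2)$. So we may assume $\langle a_M,y_M\rangle\leqslant\frac12\rho\|a_M\|^2$. By (7),

$$k\mu\|y\|^2\leqslant\langle a,y\rangle\leqslant\tfrac12\rho\mu^2\|y\|^2+\mu\|y\|\,\|y-y_M\|.$$

Therefore

$$\|y-y_M\|\geqslant\omega'\|y\|.\tag{8}$$

(When $M=\{0\}$, inequality (8) is trivial.)

Let $h=(y-x)_M+(y-x)_G$. Then $P_ih=P_i(y-x)$, so Lemma 2.1, (6) and (7) give

$$2\sigma^2\|h\|^2\leqslant\|P_1h\|^2+\|P_2h\|^2\leqslant(\rho^2+\eta^2)\mu^2R^2.$$

Thus $\|h\|\leqslant\delta R$. Put $\tilde x=x+h=y_M+y_G+x_N$ and $D'=D+\delta R$. Then

$$\|Q_1\tilde x\|\leqslant D',\qquad\|Q_2y\|\leqslant D',\qquad R':=\max\{\|\tilde x\|,\|y\|\}\geqslant(1-\delta)R.$$

(a) From Lemma 2.1, (8) and $2\sigma^2\leqslant1$, we obtain

$$\begin{aligned}2D'^2&\geqslant\|x_N\|^2+\|y_N\|^2+\|Q_1y_G\|^2+\|Q_2y_G\|^2\\&\geqslant\|x_N\|^2+2\sigma^2\|y-y_M\|^2\\&\geqslant2\sigma^2\omega'^2\big(\|x_N\|^2+\|y\|^2\big)\ \geqslant\ 2\sigma^2\omega'^2R'^2.\end{aligned}$$

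So $D\geqslant[\sigma(\omega-\delta)(1-\delta)-\delta]R\geqslant(\omega\sigma-3\delta)R$.

(b) Here $\omega=k$, and $M^\perp$ equals $N$ or $G$. In the first case $\tilde x-y_M=Q_1\tilde x$ and $y-y_M=Q_2y$. In the second case $\tilde x=y$, and one of $L_1,L_2$ equals $M$. In both cases $\|\tilde x-y_M\|\leqslant D'$ and $\|y-y_M\|\leqslant D'$. By (8), $\|y\|\leqslant D'/\omega'$ and

$$\|\tilde x\|^2\leqslant\|y_M\|^2+D'^2\leqslant(1-\omega'^2)\|y\|^2+D'^2\leqslant D'^2/\omega'^2.$$

Hence $D'\geqslant\omega'R'$, and we conclude as in (a). □

A boundary point $u$ of $C$ is *smooth* if $N_C(u)$ is a ray. The following lemma will let us turn solutions of the linearized system into solutions of (4).

LEMMA 2.3. *Suppose that either*

(i) *$C$ is a polyhedron, $u\in C$ and $L=L(u)$, or*

(ii) *$\dim H<\infty$, $u$ is a smooth boundary point of $C$ with outer unit normal $n$, and $L=n^\perp$.*

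*Let $h\in L$, $\xi\in L^\perp$ and $\epsilon>0$. Then there is $\tilde h$ with $\|\tilde h-h\|\leqslant\epsilon$ and the following property. For every small $\tau>0$ there are $p,p'\in C$ within distance $\tau\|\tilde h\|$ of $u$, and $v\in N_C(p)$, $v'\in N_C(p')$, such that*

$$p-p'=\tau\tilde h,\qquad v-v'=\tau\xi.$$

*Proof.* (i) Take $\tilde h=h$, $p'=u$ and $p=u+\tau h$. For small $\tau$, we have $p\in C$ and $\mathcal I(p)=\mathcal I(u)$. Write $\xi=\sum_{i\in\mathcal I(u)}t_in_i$, and take $v=\tau\sum t_i^+n_i$, $v'=\tau\sum t_i^-n_i$.

(ii) The closure of the convex cone $\mathbb R_+(C-u)$ is the half-space $\{w:\langle w,n\rangle\leqslant0\}$. Hence $\langle w,n\rangle<0$ implies $u+\tau w\in C$ for small $\tau$. If $\langle\xi,n\rangle\geqslant0$, take

$$\tilde h=h+\epsilon n,\qquad(p,v)=(u,\tau\xi),\qquad(p',v')=(u-\tau\tilde h,0).$$

Otherwise take $\tilde h=h-\epsilon n$, $(p,v)=(u+\tau\tilde h,0)$ and $(p',v')=(u,-\tau\xi)$. □

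LEMMA 2.4 (see [12]). *Let $d_n\geqslant0$ satisfy $d_{n+1}\leqslant(1-t_n)d_n+t_n\epsilon_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\epsilon_n\to0$. Then $d_n\to0$.*

## 3. The Solvability Threshold

We can now prove the main result.

THEOREM 3.1. *Let $C$ be solid, and suppose that $C$ is a polyhedron or that $\dim H<\infty$. Write $\nu^*=\nu^*(C)$.*

(a) *If $C$ is a polyhedron and*

$$0\leqslant\nu<\lambda:=\nu^*-\frac{3\mu(\rho+\eta)}{\nu^*},\tag{9}$$

*then (1)–(2) has exactly one solution for all $T_1,T_2\in\mathcal T$ and all $\nu$-Lipschitzian $m$.*

(b) *If $\nu>\nu^*$, there is $\varepsilon_0>0$ with the following property. For each pair $\rho,\eta>0$ with $\rho+\eta<\varepsilon_0$, there are affine $T_1,T_2\in\mathcal T$ and a bounded $\nu$-Lipschitzian $m$ for which (1)–(2) has at least two solutions.*

*Consequently,*

$$\lim_{\rho,\eta\to0^+}\nu(C;\rho,\eta)=\nu^*(C).$$

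*Proof of* (a). Give $H\times H$ the maximum norm. By (9), $\rho,\eta<k/\mu$, so $q=\max\{q(\rho),q(\eta)\}<1$. For $\zeta=(s,t)\in H\times H$, define $\Psi_\zeta(x,y)=(x^+,y^+)$ by

$$x^+=P_{s+C}[y-\rho T_1y],\qquad y^+=P_{t+C}[x^+-\eta T_2x^+].$$

This is a $q$-contraction. Since $P_{s+C}w=s+P_C(w-s)$, it is Lipschitzian in $\zeta$, uniformly in $(x,y)$. Its fixed point $S(\zeta)$ is therefore a Lipschitzian function of $\zeta$. We claim that

$$\|S(\zeta)-S(\zeta')\|\leqslant\lambda^{-1}\|\zeta-\zeta'\|.\tag{10}$$

First we check that Lemma 2.2 gives $D\geqslant\lambda R$ for every pair $L_1,L_2\in\mathcal L(C)$.

- If the pair is not nested, then $\sigma\geqslant\omega\sigma\geqslant\nu^*$, and we use part (a) of the lemma.
- If $\dim M^\perp\leqslant1$, then $\delta=\mu(\rho+\eta)$, and we use part (b).
- If the pair is nested and $\dim M^\perp\geqslant2$, then $M=L(z)$ for a point $z$ with two linearly independent active normals $n_i,n_j$. The pair $n_i^\perp,n_j^\perp\in\mathcal L(C)$ is not nested, and its intersection contains $M$. Hence $\nu^*\leqslant\omega(L_1,L_2)/\sqrt2=\omega(L_1,L_2)\sigma(L_1,L_2)$, and part (a) applies again.

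Now let $\zeta(\tau)=(s(\tau),t(\tau))$, $0\leqslant\tau\leqslant1$, be an affine path, and let $(x(\tau),y(\tau))=S(\zeta(\tau))$. The curves $x$, $y$, $T_1y$ and $T_2x$ are Lipschitzian with values in a Hilbert space. They are therefore differentiable almost everywhere and are the integrals of their derivatives. Fix $\tau_0\in(0,1)$ at which all four are differentiable, with derivatives $\dot x,\dot y,a,b$. Passing to the limit in difference quotients shows that these vectors satisfy (7).

Put $p=x-s\in C$, $v=y-\rho T_1y-x\in N_C(p)$ and $L_1=L(p(\tau_0))$. For $i\in\mathcal I(p(\tau_0))$, the function $\langle n_i,p(\tau)\rangle$ has a maximum at $\tau_0$. So $\dot p\in L_1$, that is, $Q_1\dot x=Q_1\dot s$. For $\tau$ near $\tau_0$ we have $\mathcal I(p(\tau))\subset\mathcal I(p(\tau_0))$, whence $v(\tau)\in L_1^\perp$. So $P_1(\dot y-\rho a-\dot x)=0$.

In the same way, with $L_2=L(y(\tau_0)-t(\tau_0))$, we get $Q_2\dot y=Q_2\dot t$ and $P_2(\dot x-\eta b-\dot y)=0$. Thus (6) holds, and

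$$\lambda\max\{\|\dot x\|,\|\dot y\|\}\leqslant\max\{\|\dot s\|,\|\dot t\|\}.$$

Integration gives (10).

The solutions of (3) are the fixed points of $(x,y)\mapsto S(m(y),m(x))$. By (10), this map is a contraction with constant $\nu/\lambda<1$.

*Proof of* (b). **Step 1: choice of two points.** We find points $u_1\ne u_2$ of $C$, with subspaces $L_1,L_2$ as in Lemma 2.3, and a unit vector $g\in M^\perp=L_1^\perp+L_2^\perp$ such that

$$\omega\|Q_1g\|<\nu,\qquad\omega\|Q_2g\|<\nu.\tag{11}$$

It suffices to have a pair that is not nested and satisfies $\omega\sigma<\nu$. Indeed, the points are then distinct. Choose unit vectors $w_i\in L_i\cap M^\perp$ at angle $\theta$, and let $g$ be their unit bisector. Then $\|Q_ig\|\leqslant\operatorname{dist}(g,\mathbb Rw_i)=\sigma$.

If $C$ is a polyhedron, such a pair exists unless $\nu^*=k$. In that case take two distinct points with the same single active index $i$, and take $g=n_i$.

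Suppose that $C$ is not a polyhedron. A solid set in finite dimensions is the intersection of its supporting half-spaces at smooth boundary points [9, Theorem 18.8]. These points therefore have infinitely many distinct unit normals. By compactness, two of the normals make an arbitrarily small positive angle. This gives a pair that is not nested and has $\sigma<\nu$.

**Step 2: a linear solution.** If $\omega=1$, put $z=g$ and $U=I$. Otherwise choose a unit vector $e\in M$ and put $z=kg+\sqrt{1-k^2}\,e$. In this case let $U$ be the rotation of $\operatorname{span}\{e,g\}$ that takes $z$ to $g$, extended by the identity on the orthogonal complement.

In both cases $A=\mu U$ satisfies $\|Aw\|=\mu\|w\|$ and

$$\langle Aw,w\rangle\geqslant k\mu\|w\|^2=r\|w\|^2-\gamma\|Aw\|^2.$$

Hence $A+f\in\mathcal T$ for every constant $f\in H$. Moreover $\|z\|=1$, $Q_iz=\omega Q_ig$ and $Az=\mu g$.

Fix a decomposition $-Az=g_1+g_2$ with $g_i\in L_i^\perp$. For small $\rho+\eta$, define

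$$w=\Big(I-\frac{\rho\eta}{\rho+\eta}A\Big)^{-1}\big(\rho Az+(\rho+\eta)g_1\big),\qquad X=z-\frac{\rho\,w}{\rho+\eta},\qquad Y=z+\frac{\eta\,w}{\rho+\eta}.$$

Then $Y-X=w$ and $\rho Y+\eta X=(\rho+\eta)z$. It follows that

$$\xi_1:=Y-\rho AY-X=(\rho+\eta)g_1\in L_1^\perp,\qquad\xi_2:=X-\eta AX-Y=(\rho+\eta)g_2\in L_2^\perp.$$

Since $w=O(\rho+\eta)$, (11) provides $\varepsilon_0>0$ such that $\rho+\eta<\varepsilon_0$ implies

$$\|Q_1X\|<\nu\|Y\|,\qquad\|Q_2Y\|<\nu\|X\|.$$

**Step 3: two solutions.** Fix such $\rho,\eta$. Apply Lemma 2.3 at $u_1$ to $(P_1X,\xi_1)$ and at $u_2$ to $(P_2Y,\xi_2)$. Take $\epsilon$ so small that $s=X-\tilde h_1$ and $t=Y-\tilde h_2$ satisfy $\|s\|\leqslant\nu\|Y\|$ and $\|t\|\leqslant\nu\|X\|$. For small $\tau$ we obtain $p_i,p_i',v_i,v_i'$. Put

$$x'=p_1',\qquad y'=p_2',\qquad x=x'+\tau X,\qquad y=y'+\tau Y.$$

Choose the constants in $T_i=A+f_i$ so that $y'-\rho T_1y'-x'=v_1'$ and $x'-\eta T_2x'-y'=v_2'$. Then

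$$y-\rho T_1y-x=v_1'+\tau\xi_1=v_1,\qquad x-\eta T_2x-y=v_2'+\tau\xi_2=v_2.$$

Finally, define

$$m(u)=\big(\tau\|Y\|-\|u-y\|\big)^+\frac{s}{\|Y\|}+\big(\tau\|X\|-\|u-x\|\big)^+\frac{t}{\|X\|}.$$

The two terms are $\nu$-Lipschitzian and are supported in closed balls that shrink to $u_2$ and $u_1$ as $\tau\to0$. For small $\tau$ the balls are disjoint. Then $m$ is $\nu$-Lipschitzian, $m(x')=m(y')=0$, $m(y)=\tau s$ and $m(x)=\tau t$. Hence $x-m(y)=p_1$ and $y-m(x)=p_2$. So the distinct pairs $(x',y')$ and $(x,y)$ both satisfy (4). □

For a box or an orthant in $\mathbb R^d$, $d\geqslant3$, the threshold is $k/\sqrt2$, independently of $d$. For a regular $j$-gon in the plane, it is $\min\{k,\sin(\pi/j)\}$ when $j$ is even and $\min\{k,\sin(\pi/(2j))\}$ when $j$ is odd. The difference arises because faces that do not meet also count.

The data in Theorem 3.1(b) depend on $\rho$ and $\eta$. For the disc this can be avoided.

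EXAMPLE 3.1. Let $C$ be the unit disc in $\mathbb R^2$ and $0<\nu<1$. Put

$$T_1u=u-(3/\nu,\,2),\qquad T_2u=u-(-3/\nu,\,2),\qquad m(u)=(0,-\nu|u_1|).$$

Here $k=\mu=1$. *For every sufficiently small $\rho=\eta$, the system has at least two solutions.*

To see this, let $J=\operatorname{diag}(-1,1)$ and $F_i(u)=P_{m(u)+C}[u-\rho T_iu]$. Since $F_2=JF_1J$, the solutions correspond to the fixed points of $F_1F_2=\Gamma^2$, where

$$\Gamma(u)=F_1(Ju)=m(u)+P_C(W(u)),\qquad W(u)=(1-\rho)Ju+\rho(3/\nu,2)-m(u).$$

For small $\varphi>0$, the point $x=(\sin\varphi,\cos\varphi-\nu\sin\varphi)$ is fixed by $\Gamma$ if $W(x)=\chi(\sin\varphi,\cos\varphi)$ with $\chi>1$. This means

$$(\chi+1-\rho)\sin\varphi=3\rho/\nu,\qquad(\chi-1+\rho)\cos\varphi=\rho(2+\nu\sin\varphi).$$

The implicit function theorem gives a solution with $\varphi=3\rho/(2\nu)+O(\rho^2)$ and $\chi=1+\rho+O(\rho^2)$.

The map $\Gamma$ is smooth near $x$, and $P_C'(W(x))=\chi^{-1}ee^{\mathsf T}$ with $e=(\cos\varphi,-\sin\varphi)$. Hence

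$$\Gamma'(x)=\begin{pmatrix}-1+2\rho-\nu\varphi&-\varphi\\ \varphi-\nu&0\end{pmatrix}+O(\rho^2).$$

It follows that $\det(I-\Gamma'(x))=2+O(\rho)$ and

$$\det(I+\Gamma'(x))=2\rho-2\nu\varphi+O(\rho^2)=-\rho+O(\rho^2).$$

So $x$ has index $-1$ as a fixed point of $\Gamma^2$. Since $\|\Gamma(u)\|\leqslant1+\nu\|u\|$, the Brouwer degree of $I-\Gamma^2$ on a large ball is $+1$. There is therefore another fixed point.

REMARK 3.1. If $T_1=T_2=T$, the shape of $C$ causes no such loss. Let $\nu<k$ and $c=1/\rho+1/\eta$. For a solution $(x,y)$, put $v=c(y-x)-(Ty-Tx)$. Divide the inclusions (4) by $\rho$ and $\eta$, and use the monotonicity of $N_C$. This gives

$$(c-\mu)\|y-x\|^2\leqslant\langle v,y-x\rangle\leqslant\langle v,m(x)-m(y)\rangle\leqslant\nu(c+\mu)\|y-x\|^2.$$

So $x=y$ as soon as $c(1-\nu)>\mu(1+\nu)$. The system then reduces to one quasi variational inequality, which has exactly one solution [7, 10].

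REMARK 3.2. The vanishing of the threshold for nonpolyhedral sets needs finite dimension. The set $\{z\in\ell^2:z_i\leqslant1\text{ for all }i\}$ is solid and is not a polyhedron. Near each of its points only finitely many constraints can be active, and all the $L(z)$ are coordinate subspaces. The proofs for polyhedra therefore apply, and give the limiting threshold $k/\sqrt2$.

## 4. Iterative Algorithms and Convergence

The proof of Theorem 3.1(a) suggests updating the two translations slowly. The resulting method converges throughout the range (9).

ALGORITHM 4.1. Given $x_0,y_0,s_0,t_0\in H$ and $\alpha\in(0,1)$, compute

$$x_{n+1}=P_{s_n+C}[y_n-\rho T_1y_n],\qquad y_{n+1}=P_{t_n+C}[x_{n+1}-\eta T_2x_{n+1}],$$

$$s_{n+1}=(1-\alpha)s_n+\alpha\,m(y_{n+1}),\qquad t_{n+1}=(1-\alpha)t_n+\alpha\,m(x_{n+1}).$$

THEOREM 4.1. *Under the hypotheses of Theorem 3.1(a), put $\kappa=\nu/\lambda$ and $q=\max\{q(\rho),q(\eta)\}$. If $0<\alpha\leqslant(1-\kappa)(1-q)/10$, then the iterates $(x_n,y_n)$ of Algorithm 4.1 converge to the solution, with error $O\big((1-\alpha(1-\kappa)/2)^n\big)$.*

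*Proof.* Write $z_n=(x_n,y_n)$, $\zeta_n=(s_n,t_n)$ and $\hat m(x,y)=(m(y),m(x))$. Let $z^*$ be the solution and $\zeta^*=\hat m(z^*)$, so that $z^*=S(\zeta^*)$. Put

$$D_n=\|\zeta_n-\zeta^*\|,\qquad E_n=\lambda\|z_n-S(\zeta_n)\|.$$

Since $z_{n+1}=\Psi_{\zeta_n}(z_n)$, we have $\lambda\|z_{n+1}-S(\zeta_n)\|\leqslant qE_n$. By (10), $\|\hat m(z_{n+1})-\zeta^*\|\leqslant E_n+\kappa D_n$, and so $\|\zeta_{n+1}-\zeta_n\|\leqslant\alpha(E_n+2D_n)$. Using (10) again, we obtain

$$D_{n+1}\leqslant(1-\alpha(1-\kappa))D_n+\alpha E_n,\qquad E_{n+1}\leqslant(q+\alpha)E_n+2\alpha D_n.$$

For $V_n=D_n+\frac{1-\kappa}4E_n$, this gives

$$V_{n+1}\leqslant\Big(1-\frac{\alpha(1-\kappa)}2\Big)D_n+\frac{1-\kappa}4\Big(q+\frac{5\alpha}{1-\kappa}\Big)E_n\leqslant\Big(1-\frac{\alpha(1-\kappa)}2\Big)V_n.$$

Finally, $\lambda\|z_n-z^*\|\leqslant D_n+E_n$. □

We turn to the original method.

ALGORITHM 4.2 (Noor and Huang [8]). Given $x_0,y_0\in H$ and $a_n,b_n\in[0,1]$, compute

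$$x_{n+1}=(1-a_n)x_n+a_nP_{m(y_n)+C}[y_n-\rho T_1y_n],$$

$$y_{n+1}=(1-b_n)x_{n+1}+b_nP_{m(x_{n+1})+C}[x_{n+1}-\eta T_2x_{n+1}].$$

Let $C$ be the polyhedron (5). Let $\mathcal S$ be the family of all subspaces $\{n_i:i\in\mathcal J\}^\perp$ with $\mathcal J\subset\mathcal I$, including $H$. Let $l=\dim\operatorname{span}\{n_i\}$, and let $\beta$ be the least nonzero value of $\|P_Ln_i\|$ for $L\in\mathcal S$ and $i\in\mathcal I$. Put

$$\nu_0=\frac k2\Big(\frac\beta3\Big)^l.$$

The next lemma uses a norm whose unit ball is flattened near each hyperplane $n_i^\perp$. Convex sets of this kind were introduced in [4] for the Skorokhod problem. Here the norm must also be close to the Hilbert norm, so we give an explicit construction.

LEMMA 4.1. *There is a norm $|\cdot|$ on $H$ such that $\|z\|\leqslant|z|\leqslant(1-k^2/4)^{-1/2}\|z\|$ and*

$$|P_{s+C}w-P_{s'+C}w'|\leqslant\max\{|w-w'|,\ \|s-s'\|/\nu_0\},\quad\forall s,s',w,w'\in H.$$

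*Proof.* Let $\epsilon_0=0$ and $\epsilon_j=\frac k2(\beta/3)^{l-j}$ for $1\leqslant j\leqslant l$. Define

$$|z|=\max_{L\in\mathcal S}\ (1-\epsilon_{\operatorname{codim}L}^2)^{-1/2}\|P_Lz\|.$$

The bounds on $|z|$ are clear. For $z\neq0$, let $L$ attain the maximum and put $u=P_Lz$. We claim that, for each $i$ and for $n=\pm n_i$,

$$\langle z,n\rangle>-\nu_0|z|\quad\Longrightarrow\quad\langle u,n\rangle\geqslant0.\tag{12}$$

We may assume $|z|=1$. We may also assume $P_Ln\ne0$, since otherwise $\langle u,n\rangle=0$. Let $j=\operatorname{codim}L$. Then $\|u\|^2=1-\epsilon_j^2$, and $L'=L\cap n^\perp\in\mathcal S$ has codimension $j+1$. Hence

$$\frac{\langle u,n\rangle^2}{\|P_Ln\|^2}=\|u\|^2-\|P_{L'}z\|^2\geqslant\epsilon_{j+1}^2-\epsilon_j^2\geqslant\tfrac49\epsilon_{j+1}^2.$$

Also $\|z-u\|\leqslant\epsilon_j\leqslant\frac13\beta\epsilon_{j+1}$. So if $\langle u,n\rangle<0$, then

$$\langle z,n\rangle\leqslant-\tfrac23\beta\epsilon_{j+1}+\tfrac13\beta\epsilon_{j+1}\leqslant-\tfrac13\beta\epsilon_1=-\nu_0.$$

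This proves (12).

Now let $p=P_{s+C}w$, $p'=P_{s'+C}w'$ and $z=p-p'$, and suppose that $\nu_0|z|>\|s-s'\|$. If $i$ is active at $p-s$, then $\langle z,n_i\rangle\geqslant\langle s-s',n_i\rangle>-\nu_0|z|$, so $\langle u,n_i\rangle\geqslant0$. Since $w-p\in N_C(p-s)$, we get $\langle u,w-p\rangle\geqslant0$. In the same way $\langle u,w'-p'\rangle\leqslant0$. Hence

$$\langle u,w-w'\rangle\geqslant\langle u,z\rangle=\|u\|^2.$$

Thus $\|P_L(w-w')\|\geqslant\|P_Lz\|$, and so $|w-w'|\geqslant|z|$. □

THEOREM 4.2. *Let $C$ be the polyhedron (5), let $T_1,T_2\in\mathcal T$, and let $m$ be $\nu$-Lipschitzian with $\nu<\nu_0$. Then (1)–(2) has exactly one solution $(x^*,y^*)$ for all $\rho,\eta\in(0,k/\mu]$. If $\sum a_n=\infty$ and $b_n\to1$, the iterates of Algorithm 4.2 converge strongly to it.*

*Proof.* In the Hilbert norm, $I-(k/\mu)T_1$ has Lipschitz constant at most $\sqrt{1-k^2}$. In the norm $|\cdot|$, its constant is therefore at most

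$$\sqrt{\frac{1-k^2}{1-k^2/4}}\leqslant1-\tfrac38k^2.$$

The map $I-\rho T_1$ is a convex combination of this map and the identity, so its constant is at most $1-\frac38k\mu\rho$. The same argument applies to $I-\eta T_2$. By Lemma 4.1, both maps on the right of (3) are contractions for $|\cdot|$, with constant

$$\vartheta=\max\big\{1-\tfrac38k\mu\min\{\rho,\eta\},\ \nu/\nu_0\big\}<1.$$

Their composition has a unique fixed point, which gives the unique solution. Next,

$$\begin{aligned}|y_{n+1}-y^*|&\leqslant(1-b_n)|x_{n+1}-y^*|+b_n\vartheta|x_{n+1}-x^*|\\&\leqslant|x_{n+1}-x^*|+(1-b_n)|x^*-y^*|.\end{aligned}$$

As in [8], it follows that for $n\geqslant1$,

$$|x_{n+1}-x^*|\leqslant(1-a_n(1-\vartheta))|x_n-x^*|+a_n(1-b_{n-1})|x^*-y^*|.$$

Lemma 2.4 gives $x_n\to x^*$, and then $y_n\to y^*$. □

COROLLARY 4.1. *For a solid closed convex set $C\subset\mathbb R^d$, $d\geqslant2$, the following are equivalent.*

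(i) *$C$ is a polyhedron.*

(ii) *There are $\nu,\varepsilon_0>0$ such that (1)–(2) has exactly one solution whenever $T_1,T_2\in\mathcal T$, $m$ is $\nu$-Lipschitzian and $\rho+\eta<\varepsilon_0$.*

(iii) *There are $\nu,\varepsilon_0>0$ such that, for all such data, Algorithm 4.2 with $a_n=b_n=1$ converges to a limit that does not depend on the initial points.*

*Proof.* By Theorem 4.2, (i) implies (ii) and (iii). If $C$ is not a polyhedron, Theorem 3.1(b) gives data with two solutions for any $\nu,\varepsilon_0>0$. Both solutions are stationary for the iteration in (iii), so (ii) and (iii) fail. □

REMARK 4.1. Theorems 3.1(a) and 4.1 use only that $\hat m$ is $\nu$-Lipschitzian. They therefore hold for sets $K(x,y)=m(x,y)+C$ that depend on both variables, provided $m$ is $\nu$-Lipschitzian for the maximum norm. The constant $\nu_0$ in Theorem 4.2 is not claimed to be sharp. We do not know whether Algorithm 4.2 itself converges for all $\nu<\nu^*(C)$ when $\rho$ and $\eta$ are small.

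## REFERENCES

[1] E. M. BEDNARCZUK AND K. E. RUTKOWSKI, *On Lipschitz continuity of projections onto polyhedral moving sets*, arXiv:1909.13715.

[2] A. BENHADID, *New results on projection algorithms for solving systems of general variational inequalities*, Applicationes Mathematicae, online first.

[3] F. DEUTSCH, Best Approximation in Inner Product Spaces, Springer, New York, 2001.

[4] P. DUPUIS AND H. ISHII, *On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications*, Stochastics and Stochastics Reports **35** (1991), 31–62.

[5] Z. HUANG AND M. A. NOOR, *An explicit projection method for a system of nonlinear variational inequalities with different $(\gamma,r)$-cocoercive mappings*, Applied Mathematics and Computation **190** (2007), 356–361.

[6] M. JARDIM, C. SAGASTIZÁBAL AND M. SOLODOV, *Solving quasi-variational inequalities using the progressive decoupling of linkages*, arXiv:2608.27694.

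[7] YU. NESTEROV AND L. SCRIMALI, *Solving strongly monotone variational and quasi-variational inequalities*, Discrete and Continuous Dynamical Systems **31** (2011), 1383–1396.

[8] M. A. NOOR AND Z. HUANG, *An iterative scheme for a system of quasi variational inequalities*, Journal of Mathematical Inequalities **1** (2007), 31–38.

[9] R. T. ROCKAFELLAR, Convex Analysis, Princeton University Press, Princeton, 1970.

[10] G. WACHSMUTH, *Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control*, arXiv:1909.02934.

[11] D. W. WALKUP AND R. J.-B. WETS, *A Lipschitzian characterization of convex polyhedra*, Proceedings of the American Mathematical Society **23** (1969), 167–173.

[12] X. WENG, *Fixed point iteration for local strictly pseudocontractive mappings*, Proceedings of the American Mathematical Society **113** (1991), 727–731.

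[13] Y. YAO, L. O. JOLAOSO AND Y. SHEHU, *Linear convergence results for inertial type projection algorithm for quasi-variational inequalities*, arXiv:2404.13912.

[14] N. D. YEN, *Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint*, Mathematics of Operations Research **20** (1995), 695–708.
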